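\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\lmax}{\lambda_{\max}}

\title{The largest eigenvalue over principal submatrices\\ and the exact threshold of the eigenvalue scan test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotics of the largest adjacency eigenvalue among all $m$-vertex subgraphs of a dense Erd\H{o}s--R\'enyi graph, for every $m=o(n)$. Cape, Tang, and Priebe proposed this statistic for detecting a small dense community. We find the exact threshold of their test and characterize explicitly the parameters for which it is information-theoretically optimal. It is optimal for every community density if and only if the background density is at least $1/(1+e^2)$. Below this value there is a phase in which it fails to react to detectable communities, and one boundary of this phase differs from the Lubetzky--Zhao curve. For sub-Gaussian Wigner matrices and $\log n\ll m\ll n$ we obtain the limit in closed form. It agrees with the Gaussian value only when the variance of the entries equals their optimal variance proxy.
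\end{abstract}

\section{Introduction}
\subsection{Overview}
For a symmetric $n\times n$ matrix $M$, let $M_S$ be the principal submatrix indexed by $S$, and set
\[
\Lambda_m(M):=\max_{|S|=m}\lmax(M_S).
\]
Suppose a graph has edge probability $p$, except on an unknown set of $m$ vertices where the probability is $q>p$. Arias-Castro and Verzelen \cite{ACV} showed that, for fixed $p$ and $q$, this set becomes detectable at the size
\begin{equation}\label{eq:mstar}
m_*:=\frac{2\log n}{D(q\|p)},
\end{equation}
where $D$ is the binary relative entropy. As an application of their Kato--Temple bounds, Cape, Tang, and Priebe \cite[Section 4.3]{CTP} proposed testing with $\Lambda_m(A)$, where $A$ is the adjacency matrix. They concluded that this \emph{eigenvalue scan} succeeds above the detectability threshold. Their argument identifies the order $\log n$, but not the constant.

We show that the conclusion, read with the constant in \eqref{eq:mstar}, holds exactly when $(p,q)$ satisfies one explicit inequality (Theorem \ref{thm:opt}). When the inequality fails, there are sizes beyond $m_*$ at which planting the community does not change the value of $\Lambda_m(A)$ at all, with high probability. The factor lost can be arbitrarily large. The cause is that a purely random graph contains irregular subgraphs whose top eigenvalue exceeds the average degree of every subgraph of the same size.

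These facts follow from a first-order theory of $\Lambda_m$. For $m$ of order $\log n$, the limit of $\Lambda_m(A)/m$ solves a variational problem with one entropy constraint for each set of vertices (Theorem \ref{thm:lln}). We determine precisely when a constant solves this problem (Theorem \ref{thm:phase}). For $\log n\ll m\ll n$ we treat every Wigner matrix $X$ with sub-Gaussian entries, and prove that
\[
\frac{\Lambda_m(X)}{\sqrt{m\log(n/m)}}\longrightarrow\frac{2\sigma_*^2}{\sqrt{2\sigma_*^2-\sigma^2}},
\]
where $\sigma^2$ is the variance of an entry and $\sigma_*^2$ is its optimal variance proxy (Theorem \ref{thm:wigner}).

The law of the entries is fixed throughout, so we do not treat $p\to0$ with $n$. Where constants fail to solve the variational problem, we do not have a closed form for its value.

\subsection{Extreme submatrices and random graphs}
In high-dimensional statistics, $\Lambda_m$ is known as the sparse eigenvalue \cite{BR}. Its order of magnitude follows from a union bound. Sharp results have been obtained for Gaussian matrices by Cai, Jiang, and Li \cite{CJL}, with $m$ below a power of $\log n$, and by Feng, Tian, Wei, and Yao \cite{FTWY}, with $m$ fixed. The related problem of maximizing the number of edges in an $m$-vertex subgraph is studied in \cite{BBSV,GZ}. We are not aware of an earlier determination of the constant in $\Lambda_m(A)$ beyond the clique number for general $p$, or in $\Lambda_m(X)$ for general sub-Gaussian entries with $m\gg\log n$.

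The work closest to Theorem \ref{thm:phase} is that of Lubetzky and Zhao \cite{LZ}. Building on \cite{CV}, they determined when the cheapest way to raise the top eigenvalue of a whole Erd\H{o}s--R\'enyi graph is to raise its density uniformly. We use two of their ideas: comparison with the Hilbert--Schmidt norm, and perturbation by a small exceptional block. A subgraph, however, can occur only if all of its parts occur. Constraints of this kind also govern cliques in inhomogeneous graphs \cite{DHM}. Here they move the phase boundary into a region where the Hilbert--Schmidt argument fails. We replace that argument by a new entropy inequality, Lemma \ref{lem:key}.

The comparison of $\sigma_*$ with $\sigma$, together with the separation of large and small eigenvector coordinates, is familiar from large deviations of Wigner matrices \cite{GH,AGH}. Our existence proofs use the truncated second moment method as in \cite{ACV}, and Frieze's device \cite{Frieze} of combining a weak second moment bound with concentration.

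\subsection{Organization}
Section \ref{sec:setup} fixes notation and recalls two standard tools. Section \ref{sec:results} states the limit theorems and gives two examples. Section \ref{sec:app} treats community and change-point detection. The proofs are in Section \ref{sec:appendix}.

\section{Setup and notation}\label{sec:setup}
Fix $p\in(0,1)$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$. For $q\in[p,1)$, let $\G(n,p;m,q)$ be the loopless independent-edge graph with edge probability $q$ inside a set $K$ of $m$ vertices and $p$ elsewhere. The case $q=p$ is $\G(n,p)$. Write
\[
D(x\|y):=x\log\frac xy+(1-x)\log\frac{1-x}{1-y},\qquad h(x):=D(x\|p).
\]

A \emph{graphon} is a symmetric measurable function $W:[0,1]^2\to[0,1]$, and $\|W\|$ is its operator norm on $L^2[0,1]$. Integrals without a domain are over $[0,1]$ or $[0,1]^2$. Let $I_\alpha:=[0,\alpha]$, and let $J_\alpha$ be the indicator of $I_\alpha\times I_\alpha$. For $\kappa>0$, let $\F(\kappa,\alpha)$ be the set of graphons such that
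\begin{equation}\label{eq:constraint}
\iint_{T\times T}h(W)\le\kappa\,|T\setminus I_\alpha|\qquad\text{for every measurable }T\subset[0,1].
\end{equation}
This forces $W=p$ almost everywhere on $I_\alpha\times I_\alpha$. The interval $I_\alpha$ represents vertices taken from $K$, which contribute no entropy of choice. Define
\[
\Phi(\kappa,q,\alpha):=\sup_{W\in\F(\kappa,\alpha)}\|W+(q-p)J_\alpha\|,\qquad
\phi(\kappa,q):=\sup_{\alpha\in[0,1]}\Phi(\kappa,q,\alpha),
\]
and put $\phi(\kappa):=\phi(\kappa,p)=\sup\{\|W\|:W\in\F(\kappa,0)\}$.

We use the following two results.

\begin{lemma}[Kato--Temple inequality; \cite{Kato}]\label{lem:KT}
Let $M$ be symmetric, let $w$ be a unit vector, and let $\eta:=\langle Mw,w\rangle$. If the second largest eigenvalue of $M$ is at most $a<\eta$, then $0\le\lmax(M)-\eta\le\|(M-\eta)w\|^2/(\eta-a)$.
\end{lemma}

\begin{lemma}[Talagrand \cite{Tal}; see {\cite[Corollary 4]{Meckes}}]\label{lem:Tal}
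A convex $1$-Lipschitz function of independent variables, each supported in an interval of length one, deviates from its median by $t$ or more with probability at most $4e^{-t^2/4}$.
\end{lemma}

\section{Results}\label{sec:results}
\subsection{Results for random graphs}
If $m=o(\log n)$, then $\G(n,p)$ contains an $m$-clique w.h.p., so $\Lambda_m(A)=m-1$. The first nontrivial scale is logarithmic.

\begin{theorem}[Limit at the logarithmic scale]\label{thm:lln}
Let $A$ be the adjacency matrix of $\G(n,p;m,q)$, where $p\le q<1$ are fixed and $2\log n/m\to\kappa\in(0,\infty)$. Then $\Lambda_m(A)/m\to\phi(\kappa,q)$ in probability.
\end{theorem}

For $r\in(p,1)$ and $\kappa=h(r)$, the constant $r$ is the densest member of $\F(\kappa,0)$. Thus $\phi(h(r))\ge r$, and the question is when equality holds.

\begin{definition}\label{def:stable}
For $p<r<1$, let $x_r\in(p,r)$ solve $h(x_r)=h(r)/2$, and put $x^*:=\max\{x_r,1-r\}$. The pair $(p,r)$ is \emph{stable} if
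\begin{equation}\label{eq:stable}
\frac{D(x^*\|r)}{(x^*-r)^2}\ \ge\ \frac1{2r}\log\frac{r(1-p)}{p(1-r)}.
\end{equation}
For $r=1/2$ the left side is interpreted as $2$.
\end{definition}

\begin{theorem}[Phase diagram]\label{thm:phase}
Let $0<p<r<1$. Then $\phi(h(r))=r$ if and only if $(p,r)$ is stable.
\end{theorem}

\begin{remark}\label{rem:LZ}
The function $x\mapsto D(x\|r)/(x-r)^2$ is smallest at $1-r$. Replacing $x^*$ by $1-r$ in \eqref{eq:stable} therefore gives a sufficient condition for stability, namely
\begin{equation}\label{eq:LZ}
\log\frac{1-p}p\le\frac1{2r-1}\log\frac r{1-r}.
\end{equation}
This is the replica symmetric region of \cite{LZ}. For $r\le1/2$ we have $x^*=1-r$, and the two conditions agree. The right side of \eqref{eq:LZ} has minimum $2$, attained at $r=1/2$. Hence $(p,r)$ is stable for every $r$ if and only if $p\ge1/(1+e^2)$. For $r>1/2$ the two conditions can differ; see Example \ref{ex:one}.
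\end{remark}

Beyond the logarithmic scale, irregular subgraphs no longer matter for the adjacency matrix.

\begin{theorem}[Larger subgraphs]\label{thm:large}
Let $A$ be the adjacency matrix of $\G(n,p)$. If $m/\log n\to\infty$ and $m/n\to0$, then
\[
\frac{\Lambda_m(A)-pm}{\sqrt{m\log(n/m)}}\longrightarrow2\sqrt{p(1-p)}\qquad\text{in probability.}
\]
\end{theorem}

\subsection{Results for random matrices}
For centered matrices, irregular submatrices matter at all intermediate scales. Let $X$ be symmetric with zero diagonal. Suppose its entries above the diagonal are independent copies of a centered variable $\xi$ with variance $\sigma^2>0$ and
\[
\sigma_*^2:=\sup_{\theta\ne0}\frac{2\log\E e^{\theta\xi}}{\theta^2}<\infty.
\]
One always has $\sigma_*\ge\sigma$.

\begin{theorem}[Sparse eigenvalues of Wigner matrices]\label{thm:wigner}
If $m/\log n\to\infty$ and $m/n\to0$, then
\[
\frac{\Lambda_m(X)}{\sqrt{m\log(n/m)}}\longrightarrow\frac{2\sigma_*^2}{\sqrt{2\sigma_*^2-\sigma^2}}\qquad\text{in probability.}
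\]
\end{theorem}

The limit equals the Gaussian value $2\sigma$ if and only if $\sigma_*=\sigma$. Otherwise it lies strictly between $2\sigma$ and the value $2\sigma_*$ given by the sub-Gaussian union bound. In that case the proof constructs near-maximizers from a set of hubs, of size of order $\log(n/m)$, attached to a bulk with a slightly raised mean.

\subsection{Two illustrative examples}
\begin{example}[Background density $0.05$]\label{ex:one}
For $p=0.05$, numerical evaluation shows that \eqref{eq:stable} fails for $r$ between approximately $0.076$ and $0.83$. Condition \eqref{eq:LZ} fails between approximately $0.076$ and $0.92$. At $r=0.88$, for instance, a uniform increase in density is not the cheapest way for a given $m$-set to reach the eigenvalue $rm$. The cheaper configurations nevertheless do not improve $\Lambda_m$, because they contain parts too unlikely to appear.
\end{example}

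\begin{example}[Centering the adjacency matrix]
For $X=A-\E A$ in $\G(n,p)$ with $p\ne1/2$, one has $\sigma^2=p(1-p)$ and $\sigma_*^2=(1-2p)/(2\log\frac{1-p}p)>\sigma^2$; see \cite{KS}. By Theorems \ref{thm:large} and \ref{thm:wigner}, $\Lambda_m(A-\E A)$ exceeds $\Lambda_m(A)-pm$ by a constant factor, about $1.38$ when $p=0.05$. Subtracting the known mean before scanning thus raises the noise level.
\end{example}

\section{Applications to graph inference}\label{sec:app}
\subsection{Community detection via hypothesis testing}
Fix $p<q<1$. Let $A^0$ and $A^1$ be the adjacency matrices of $\G(n,p)$ and $\G(n,p;m,q)$, coupled so that $A^1$ is obtained from $A^0$ by adding edges inside $K$. We call the scan \emph{consistent} if there are constants $t$ and $\delta>0$ such that $\Lambda_m(A^0)\le tm$ and $\Lambda_m(A^1)\ge(t+\delta)m$ w.h.p. We call it \emph{blind} if
\[
\Lambda_m(A^1)=\Lambda_m(A^0)\qquad\text{w.h.p.}
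\]
In the latter case, every test based on $\Lambda_m$ has power at most its level plus $o(1)$.

\begin{theorem}[Exact threshold]\label{thm:threshold}
Suppose $2\log n/m\to\kappa\in(0,\infty)$, and define
\[
q_c(\kappa):=\sup\{q'\in[p,1):\phi(\kappa,q')=\phi(\kappa)\}.
\]
The scan is consistent if $q>q_c(\kappa)$ and blind if $q<q_c(\kappa)$.
\end{theorem}

\begin{theorem}[Comparison with the detectability threshold]\label{thm:opt}
Let $m_*$ be as in \eqref{eq:mstar}.
\begin{itemize}
\item[(a)] If $(p,q)$ is stable, then for every $\epsilon>0$ the scan is consistent whenever $(1+\epsilon)m_*\le m\le n$.
\item[(b)] If $(p,q)$ is not stable, there is $\epsilon>0$ such that the scan is blind whenever $m/m_*\to c\in(0,1+\epsilon)$.
\item[(c)] For every $c>1$ there are $0<p<q<1$ such that the scan is blind when $m/m_*\to c$.
\end{itemize}
\end{theorem}

Scanning by edge counts succeeds for every $c>1$ \cite{ACV}. In (b) and (c), the loss is therefore due entirely to the use of the eigenvalue.

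\subsection{Change-point detection}
In the problem of \cite{CTP}, one observes independent graphs $A^{(T-1)}$ and $A^{(T)}$. The first is $\G(n,p)$. The second is $\G(n,p)$ under the null hypothesis and $\G(n,p;m,q)$ under the alternative. The size $m$ is known, while $p$ and $q$ are not.

The statistic $\Lambda_m$ is a convex $\sqrt2$-Lipschitz function of the edge variables. By Lemma \ref{lem:Tal}, the difference $\Lambda_m(A^{(T)})-\Lambda_m(A^{(T-1)})$ is bounded in probability under the null. Rejecting when it exceeds $\sqrt m$ therefore gives vanishing error probabilities whenever the scan is consistent. When the scan is blind, the null and alternative laws of the pair $(\Lambda_m(A^{(T-1)}),\Lambda_m(A^{(T)}))$ are at total variation distance $o(1)$. Hence Theorems \ref{thm:threshold} and \ref{thm:opt} also give the thresholds for change-point detection.

\section{Appendix}\label{sec:appendix}
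\subsection{Proof of Theorem \ref{thm:lln}}
We begin with four facts about the variational problem. Recall that the operator norm is monotone on nonnegative kernels.

\begin{itemize}
\item[(F1)] Suppose $W$ is a step function for a finite partition refining $\{I_\alpha,I_\alpha^c\}$. Then it suffices to check \eqref{eq:constraint} on unions of cells. Indeed, the left side minus the right side is convex in the measure of the intersection of $T$ with any one cell.

\item[(F2)] If $W\in\F(\kappa,\alpha)$, then $\max\{W,p\}\in\F(\kappa,\alpha)$. By convexity of $h$, also $p+t(W-p)\in\F(t\kappa,\alpha)$ for $0<t\le1$. Hence $\Phi(t\kappa,q,\alpha)\ge t\,\Phi(\kappa,q,\alpha)$.

\item[(F3)] If $p\le W\le1$, the nonnegative unit top eigenfunction satisfies $p\int f\le\|W\|f\le\int f$, so $f\ge p$. Thus $W'\ge W$ implies $\|W'\|\ge\|W\|+p^2\iint(W'-W)$. In particular,
\[
\Phi(\kappa,q',\alpha)\ge\Phi(\kappa,q,\alpha)+(q'-q)p^2\alpha^2\qquad(q'\ge q).
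\]
Taking $W'=(1-t)W+t$ gives $\phi(\kappa+t\log(1/p))\ge\phi(\kappa)+tp^2(1-\phi(\kappa))$. So $\phi(\kappa)$ is strictly increasing while it is less than one.

\item[(F4)] If $\alpha h(q)\le\kappa$, then $\Phi(\kappa,q,\alpha)\le\phi(\kappa)$. Indeed, adding $(q-p)J_\alpha$ raises the left side of \eqref{eq:constraint} by $h(q)|T\cap I_\alpha|^2\le\kappa|T\cap I_\alpha|$, so the resulting graphon lies in $\F(\kappa,0)$.
\end{itemize}

\subsubsection{Upper bound}
We prove a statement that keeps track of the overlap with $K$.

\begin{proposition}\label{prop:upper}
Let $\kappa,\epsilon>0$, and suppose $\limsup 2\log n/m\le\kappa$. Then w.h.p.\ every $m$-set $S$ satisfies
\[
\lmax(A_S)\le m\bigl(\Phi(\kappa,q,|S\cap K|/m)+\epsilon\bigr).
\]
\end{proposition}

\begin{proof}
Fix $\delta>0$ and put $N:=2\lceil1/(p\delta)\rceil$. Consider $N$ disjoint, possibly empty, vertex sets of total size at most $m$, each contained in $K$ or in $K^c$. For $a\le b$, let $n_{ab}$ be the number of vertex pairs between the sets numbered $a$ and $b$. Let $w_{ab}$ be their edge density and $p_{ab}\in\{p,q\}$ their edge probability.

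A given value of $w_{ab}$ has probability at most $\exp(-n_{ab}D(w_{ab}\|p_{ab}))$. There are at most $n^k(N+1)^{2m}$ families with $k$ vertices outside $K$, and each has at most $m^{2N^2}$ possible arrays of densities. By independence and a union bound, there is $C=C(N)$ such that w.h.p.\ every family satisfies
\begin{equation}\label{eq:entropy}
\sum_{a\le b}n_{ab}D(w_{ab}\|p_{ab})\le k\log n+Cm.
\end{equation}

Now take $S$ and set $\alpha:=|S\cap K|/m$. Since $\Phi\ge p$, we may assume $\lmax(A_S)\ge pm$. A nonnegative top eigenvector of squared length $m$ then has entries at most $1/p$. Round these entries up to positive multiples of $\delta$. Partition $S$ into at most $N$ cells according to the rounded value and membership in $K$. Let $\bar W$ be the step graphon of edge densities, with $S\cap K$ placed on $I_\alpha$. Testing against the rounded vector gives
\[
\lmax(A_S)\le m(1+\delta)^2\|\bar W\|.
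\]

Call a cell large if it has at least $\delta m/N$ vertices. Let $W$ equal $\bar W$ on products of two large cells that are not both in $K$, and let $W=p$ elsewhere. By \eqref{eq:entropy} with $k=0$, the densities between large cells in $K$ are $q+o(1)$. The small cells have total measure at most $\delta$. Hence
\[
\|\bar W\|\le\|W+(q-p)J_\alpha\|+\sqrt{2\delta}+o(1).
\]
If $T$ is a union of large cells not contained in $I_\alpha$, then \eqref{eq:entropy} gives
\[
\iint_{T\times T}h(W)\le\frac{2\log n}m|T\setminus I_\alpha|+O(1/m)\le(\kappa+o(1))|T\setminus I_\alpha|.
\]
Thus $W\in\F(\kappa+o(1),\alpha)$ by (F1), uniformly in $S$. Apply (F2) and take $\delta$ small.
\end{proof}

\subsubsection{Lower bound}
Fix $\alpha$, $W\in\F(\kappa,\alpha)$, and $\epsilon\in(0,1)$. Let $Q$ be the $m\times m$ matrix of averages of $p+(1-\epsilon)(W-p)$ over the regular grid. Its entries are bounded away from $0$ and $1$. Let $R:=\{1,\dots,\lfloor\alpha m\rfloor\}$. For $T\subset[m]\setminus R$, let $\mathcal P_T$ be the set of pairs in $T\cup R$ that meet $T$. By Jensen's inequality and (F2), for large $n$,
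\begin{equation}\label{eq:budget}
\sum_{\{i,j\}\in\mathcal P_T}h(Q_{ij})\le(1-\epsilon/2)|T|\log n.
\end{equation}

Identify $R$ with a subset of $K$, and map $[m]\setminus R$ into $K^c$ by a uniform random injection $\iota$. Resample the images of the pairs in $\mathcal P_{[m]\setminus R}$ with probabilities $Q_{ij}$. The grid averages converge in $L^2$. By Chebyshev's inequality for a fixed quadratic form, the image of $[m]$ in the modified graph therefore has top eigenvalue at least
\[
m\bigl((1-\epsilon)\|W+(q-p)J_\alpha\|-o(1)\bigr)\qquad\text{w.h.p.}
\]
It remains to show that the modified and original laws are at total variation distance $o(1)$.

Let $L_\iota$ be the likelihood ratio given $\iota$, and let $Z_T$ be the contribution of $\mathcal P_T$ to $\log L_\iota$. Let $\mathcal G_\iota$ be the event that $Z_T\le(1-\epsilon/4)|T|\log n$ for all $T$. Under the modified law, $Z_T$ is a sum of at most $m|T|$ bounded independent terms, and its mean is the left side of \eqref{eq:budget}. Since $m=O(\log n)$, Hoeffding's inequality shows that $\mathcal G_\iota$ fails with probability at most $\sum_{j\ge1}m^jn^{-cj}=o(1)$, for some $c>0$.

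Let $\tilde L$ be the average of $L_\iota\mathbf 1_{\mathcal G_\iota}$ over $\iota$. Under the original law we have just shown $\E\tilde L\to1$. Suppose the images of $\iota$ and $\iota'$ share $j$ vertices. On $\mathcal G_\iota$, the factors of $L_\iota$ on shared pairs have product at most $n^{(1-\epsilon/4)j}$. Its other factors have mean one and are independent of $L_{\iota'}$. An overlap of size $j$ has probability at most $(m^2/(n-m))^j$. Therefore
\[
\E\tilde L^2\le\sum_{j\ge0}\Bigl(\frac{m^2n^{1-\epsilon/4}}{n-m}\Bigr)^j=1+o(1).
\]
It follows that $\tilde L$, and hence the full likelihood ratio, tends to one in $L^1$. This proves Theorem \ref{thm:lln}. \qed

\subsection{Proof of Theorem \ref{thm:phase}}
For $\lambda\in(0,1)$ define $\psi_\lambda(x):=(x-\lambda)^2/D(x\|\lambda)$. With $V(x):=x(1-x)$, Taylor's formula gives
\begin{equation}\label{eq:psi}
\frac1{\psi_\lambda(x)}=\int_0^1\frac{(1-\tau)\,d\tau}{V(\lambda+\tau(x-\lambda))}.
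\end{equation}
A weighted harmonic mean of positive concave functions is concave. Hence $\psi_\lambda$ is positive and concave on $[0,1]$. Differentiation yields $\psi_\lambda(\lambda)=2V(\lambda)$, $\psi_\lambda'(\lambda)=\frac23(1-2\lambda)$, and
\begin{equation}\label{eq:psiprime}
(x-\lambda)\frac{\psi_\lambda'(x)}{\psi_\lambda(x)}=1-\frac{D(\lambda\|x)}{D(x\|\lambda)}.
\end{equation}
In particular $\psi_\lambda$ is largest at $1-\lambda$, a fact that goes back to Hoeffding \cite{Hoeff}.

For $\lambda>p$, put $b_\lambda:=h'(\lambda)/(2\lambda)>0$ and $\pi_\lambda(x):=h(\lambda)+b_\lambda(x^2-\lambda^2)$. Then
\begin{equation}\label{eq:parabola}
h(x)-\pi_\lambda(x)=D(x\|\lambda)-b_\lambda(x-\lambda)^2.
\end{equation}
Consequently, $(p,r)$ is stable if and only if $h\ge\pi_r$ on $[x_r,1]$. Throughout this subsection, $\kappa:=h(r)$.

\subsubsection{Unstable pairs}
Suppose $h(x)<\pi_r(x)$ for some $x\in[x_r,1]$. Then there is $t$ with
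\[
\frac{r^2-x^2}r<t<\frac{2(\kappa-h(x))}{h'(r)}.
\]
Take two blocks of measures $1-\epsilon$ and $\epsilon$. Let $W$ equal $r+\epsilon t$ within the first, $p$ within the second, and $x$ between them. The second block satisfies \eqref{eq:constraint} with $\alpha=0$ trivially. For the whole interval and for the first block, the left side minus the right side equals, respectively,
\[
\epsilon\bigl(th'(r)-2\kappa+2h(x)\bigr)+O(\epsilon^2)\qquad\text{and}\qquad\epsilon\bigl(th'(r)-\kappa\bigr)+O(\epsilon^2).
\]
Both are negative for small $\epsilon$, because $2h(x)\ge\kappa$. So $W\in\F(\kappa,0)$ by (F1). A $2\times2$ computation gives $\|W\|=r+\epsilon(t-r+x^2/r)+O(\epsilon^2)>r$.

\subsubsection{Structure of the maximizers}
\begin{lemma}\label{lem:structure}
For every $\epsilon>0$ there is a step graphon $W\in\F(\kappa,0)$ with $W\ge p$ and $\lambda:=\|W\|\ge\phi(\kappa)-\epsilon$, whose top eigenfunction $f$, normalized by $\int f=1$, satisfies
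\[
\lambda f\ge W\mathbf 1\qquad\text{and}\qquad\lambda f\ge x_r-\epsilon.
\]
\end{lemma}

\begin{proof}
Consider step graphons with $N$ equal cells. By (F1), the constraints read $\sum_{i,j\in T}h(W_{ij})\le\kappa N|T|$ for $T\subset[N]$. Averaging a member of $\F(\kappa,0)$ over the grid preserves these constraints, so the largest norm in this compact class tends to $\phi(\kappa)$. Take a maximizer with entries at least $p$, and order its top eigenvector as $f_1\ge\dots\ge f_N>0$.

Keeping $f$ fixed, maximize $\sum f_if_jW_{ij}$ over symmetric $W$ with entries in $[p,1]$, subject only to the constraints for $T=[k]$, $k\le N$. This convex program is strictly feasible. Let $\mu_j$ be the sum of the Lagrange multipliers with $k\ge j$. The solution satisfies
\[
h'(W_{ij})=f_it_j\quad(i\le j),\qquad t_j:=f_j/\mu_j\in(0,\infty].
\]
Suppose $t_{j+1}>t_j$. Then $\mu_{j+1}<\mu_j$, so the constraint for $[j]$ is tight. With $c_j:=2\sum_{i<j}h(W_{ij})+h(W_{jj})$, the two neighboring constraints give $c_j\ge\kappa N\ge c_{j+1}$. But $W_{i,j+1}>W_{ij}$ for all $i\le j$, so $c_{j+1}>c_j$, a contradiction.

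Thus $W$ is nonincreasing in each index, and so is $h(W)$. It therefore satisfies the constraints for all $T$. Hence $W$ is a maximizer of the norm, with top eigenvector $f$. Chebyshev's sum inequality gives $\lambda f=Wf\ge W\mathbf 1$.

Finally, replace the last row and column of $W$ by the constant $x_r$. These entries contribute at most $2Nh(x_r)=\kappa N$ to any constraint, so the new matrix is feasible. Its quadratic form at $f$ cannot exceed that of $W$. This gives
\[
\sum_j(W_{Nj}-x_r)f_j\ge\tfrac12(W_{NN}-x_r)f_N\ge-\tfrac12.
\]
Hence $\lambda f_N\ge x_r-1/(2N)$. Take $N$ large.
\end{proof}

\subsubsection{An entropy inequality}
In the next two lemmas, assume
\begin{equation}\label{eq:range}
1-\lambda<x<\lambda<1,\qquad x\le3/5.
\end{equation}
Write $\psi:=\psi_\lambda$, let $\tilde\psi\ge\psi$ be its tangent line at $x$, and define
\[
\beta:=-\frac{\lambda\psi'(x)}{\psi(x)}\ge0,\qquad
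E:=\psi(x)\Bigl(\frac1{\psi(\lambda)}-\frac1{\tilde\psi(\lambda)}\Bigr)\ge0.
\]

\begin{lemma}\label{lem:scalar}
One has $\beta\le\dfrac{2\lambda-1}{3(1-\lambda)}$ and $2(\beta-1)\le\lambda^2E$.
\end{lemma}

\begin{proof}
By concavity, $\beta$ increases with $x$ on $[1-\lambda,\lambda]$. Its value at $x=\lambda$ gives the first bound, which implies the second when $\lambda\le0.8$.

Let $\lambda>0.8$. Both $\psi(x)$ and $\tilde\psi(\lambda)$ decrease with $x$, so $E$ decreases with $x$. We may therefore take $x=0.6$. By \eqref{eq:psiprime},
\[
\beta=\frac\lambda{\lambda-x}\Bigl(1-\frac1t\Bigr),\qquad E=y-t,\qquad\text{where}\quad
t:=\frac{D(x\|\lambda)}{D(\lambda\|x)},\quad y:=\frac{(\lambda-x)^2}{2V(\lambda)D(x\|\lambda)}.
\]
Since $\log V$ is concave and decreasing on $[1/2,1)$, the ratio $V(\lambda)/V(\lambda+\tau(x-\lambda))$ decreases in $\lambda$. By \eqref{eq:psi}, $y$ increases in $\lambda$. The integral of the same ratio over $\tau\in[0,1]$ equals $\partial_\lambda D(\lambda\|x)/\partial_\lambda D(x\|\lambda)$. Both entropies vanish at $\lambda=x$, so $t$ also increases in $\lambda$. In the following table, $t$ is rounded up and $y$ is rounded down.
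\begin{center}
\begin{tabular}{c|ccccccccc}
$\lambda$&0.80&0.88&0.92&0.94&0.95&0.96&0.97&0.98&0.99\\\hline
$t$&1.144&1.308&1.465&1.589&1.672&1.780&1.927&2.148&2.561\\
$y$&1.194&1.474&1.796&2.093&2.318&2.640&3.145&4.075&6.537
\end{tabular}
\end{center}
Each pair of consecutive columns satisfies
\[
2\Bigl[\frac{\lambda_i}{\lambda_i-0.6}\Bigl(1-\frac1{t_{i+1}}\Bigr)-1\Bigr]\le\lambda_i^2\max\{y_i-t_{i+1},0\}.
\]
By monotonicity, this proves the claim on $[0.8,0.99]$. For $\lambda=1-e^{-j}/100$ with $j\ge0$, we have $D(x\|\lambda)\le1.176+0.4j$ and $D(\lambda\|x)\ge0.458$. Hence $t\le2.6+j$ and $y\ge7.68e^j/(1.176+0.4j)\ge6.5+4j$. So $\lambda^2E>3.8$, whereas $2(\beta-1)\le2(0.99/0.39-1)<3.1$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $W$ be a step graphon with $Wf=\lambda f$ and $\int f=1$. Suppose $\lambda f\ge W\mathbf 1$ and $\lambda f\ge x$, where \eqref{eq:range} holds. Then
\[
\iint D(W\|\lambda)\ge\frac{2\lambda}{\psi(x)}\Bigl(\lambda-\iint W\Bigr).
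\]
\end{lemma}

\begin{proof}
Set
\[
M:=1/\lambda<2,\quad s:=x/\lambda,\quad\Delta:=1-s,\quad U:=W/\lambda-1,\quad u:=f-1,\quad v:=\int u^2,
\]
and let $\chi:=Uu$, where $U$ acts as an integral kernel. The hypotheses give
\[
s\le f\le M,\qquad Uf=u,\qquad U\mathbf 1=u-\chi,\qquad\chi=f-W\mathbf 1/\lambda\ge0.
\]
In particular $\int f^2\le M$. We must show that
\[
\mathcal R:=\iint\frac{\psi(x)}{\psi(W)}U^2+2\iint U\ge0.
\]

Put $Q:=\tilde\psi(W)/\psi(x)=1-\beta\Delta-\beta U>0$. On $[x,1]$, the function $1/\psi-1/\tilde\psi=(\tilde\psi-\psi)/(\psi\tilde\psi)$ is nondecreasing. Hence $\psi(x)/\psi(W)\ge1/Q+E\,\mathbf 1\{U>0\}$. For any kernel $G$ we have $U^2/Q\ge2UG-QG^2$, and therefore
\begin{equation}\label{eq:RT}
\mathcal R\ge\mathcal T+E\iint U_+^2,\qquad
\mathcal T:=\iint(2+2G+\beta G^2)U-(1-\beta\Delta)\iint G^2.
\end{equation}

We choose $G$ so that the eigenvector equation evaluates most of $\mathcal T$. For parameters $\epsilon,\gamma\in[0,1]$, let $a:=(1-\epsilon)f-1$. Write $a_1,a_2$ for $a$ evaluated at the first and second variables, and take $G:=a_1+a_2+\gamma a_1a_2$. Then
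\begin{align*}
G^2&=a_1^2(1+2\gamma a_2)+a_2^2(1+2\gamma a_1)+2a_1a_2+\gamma^2a_1^2a_2^2,\\
2+2G+2\beta a_1a_2&=2(1+a_1)(1+a_2)+2(\gamma+\beta-1)a_1a_2,\\
U(1+2\gamma a)&=(1-2\gamma\epsilon)u+(2\gamma-1)\chi,
\end{align*}
where in the last line $U$ acts as an operator. Put $B:=\int a^2$ and $S:=\int a^2(f-s)$. Use $\int a=-\epsilon$ and $\langle f,Uf\rangle=v$, and bound $U$ below by $-1$ in the term with $a_1^2a_2^2$. This gives
\begin{equation}\label{eq:T}
\begin{split}
\mathcal T\ge{}&2(1-\epsilon)^2v-2(1-2\gamma\epsilon)(B-\beta S)-2(1-\beta\Delta)\epsilon^2-(1+\beta s)\gamma^2B^2\\
&+2(\gamma+\beta-1)\langle a,Ua\rangle+2\beta(2\gamma-1)\int a^2\chi.
\end{split}
\end{equation}
The weight $f-s=u+\Delta$ is nonnegative and has mass $\Delta$. By Cauchy--Schwarz,
\begin{equation}\label{eq:S}
S\ge\bigl((1-\epsilon)v-\epsilon\Delta\bigr)^2/\Delta.
\end{equation}

\emph{Case 1: $\beta\le1/2$.} Take $\gamma=1-\beta$ and $1-\epsilon=(\int f^2)^{-1/2}$. Then $\epsilon<0.3$, $B=2\epsilon$, and $(1-\epsilon)^2v=2\epsilon-\epsilon^2$. The second line of \eqref{eq:T} is nonnegative, so
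\[
\mathcal T\ge2\beta(1-2\gamma\epsilon)S-\beta\epsilon^2\bigl[4\beta+4s(1-\beta)^2-2\Delta\bigr].
\]
The bracket is convex in $\beta$ and at most $4s$ at both $0$ and $1/2$. Also $(1-\epsilon)v\ge2\epsilon$, so \eqref{eq:S} gives $S\ge\epsilon^2(2-\Delta)^2/\Delta\ge8s\epsilon^2$. Since $1-2\gamma\epsilon\ge1/4$, we obtain $\mathcal T\ge0$.

In the remaining cases take $\epsilon=0$, so that $a=u$. Then \eqref{eq:T} gives
\begin{equation}\label{eq:T0}
\mathcal T\ge2\beta S-(1+\beta)\gamma^2v^2+2(\gamma+\beta-1)\int u\chi+2\beta(2\gamma-1)\int u^2\chi.
\end{equation}
Let $z:=\|u_+\|_2\le M-1$ and $\rho:=\sqrt{S/\Delta}$. By \eqref{eq:S}, and by restricting the integral defining $S$ to $\{u>0\}$,
\begin{equation}\label{eq:rho}
v\le\Delta\rho,\qquad z^2(1+z/\Delta)\le\rho^2.
\end{equation}
In particular $S\ge v^2$ and $S\ge zv$. Next, $\chi\le(W/\lambda)u_+$. Apply Cauchy--Schwarz in each row, using $W/\lambda\le M$ and $f\ge1$ on $\{u>0\}$. This gives the pointwise bound
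\begin{equation}\label{eq:chi}
\chi\le z\sqrt{Mf}\le Mz.
\end{equation}

\emph{Case 2: $1/2<\beta\le5/6$.} Lemma \ref{lem:scalar} gives $M\le7/5$, so $\int u^2\chi\le\frac75S$. With $\gamma=1-\beta$ in \eqref{eq:T0},
\[
\mathcal T\ge S\Bigl[2\beta\bigl(1-\tfrac75(2\beta-1)\bigr)-(1+\beta)(1-\beta)^2\Bigr].
\]
The bracket is concave on $[1/2,5/6]$ and positive at both endpoints.

\emph{Case 3: $\beta>5/6$.} Lemma \ref{lem:scalar} gives $M\le9/7$, and hence $Ms=M^2x<1$. We first show that
\begin{equation}\label{eq:claim}
\int u^2\chi\le S.
\end{equation}
If $Mz\le\rho$, this follows at once from \eqref{eq:rho} and \eqref{eq:chi}. Otherwise, since $\int u^2f=sv+S$,
\[
\int u^2\chi\le z\sqrt{Mv(sv+S)}\le\Delta\rho z\sqrt{M(s+\rho)}\le\Delta\rho z\sqrt{Ms+M^2z}.
\]
By \eqref{eq:rho}, it suffices that $Ms+M^2z\le1+z/\Delta$. For $\Delta\le1/2$ this holds because $Ms<1$ and $M^2<2$. For $\Delta>1/2$ it holds because $Ms+(M^2-1)z\le9/14+2/7<1$. This proves \eqref{eq:claim}.

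If $\beta\le1$, take $\gamma=1-\beta$. Then \eqref{eq:T0} and \eqref{eq:claim} give $\mathcal T\ge4\beta\gamma S-(1+\beta)\gamma^2v^2\ge0$.

If $\beta>1$, take $\gamma=0$. Since $\int u_-=\int u_+\le z$ and $0\le\chi\le Mz$, we get
\[
\mathcal T\ge2(\beta-1)\int u\chi\ge-2(\beta-1)z^2/\lambda.
\]
On the other hand, $u=Uf\le U_+f$ and $\int f^2\le M$ imply $\iint U_+^2\ge\lambda z^2$. Now \eqref{eq:RT} and Lemma \ref{lem:scalar} give $\mathcal R\ge0$.
\end{proof}

\subsubsection{Stable pairs}
Suppose $(p,r)$ is stable. If $h\ge\pi_\lambda$ on all of $[0,1]$, then $\iint W^2\ge\|W\|^2$ yields
\begin{equation}\label{eq:HS}
\iint h(W)\ge h(\lambda)+b_\lambda(\|W\|^2-\lambda^2).
\end{equation}
When $x_r\le1-r$ this applies with $\lambda=r$ and proves $\phi(\kappa)=r$. So assume $x_r>1-r$, which forces $r>1/2$. Suppose for a contradiction that $\phi(\kappa)>\lambda_0>r$.

Stability gives $rh''(r)-h'(r)\ge0$, and $xh''(x)-h'(x)$ is strictly increasing on $[1/2,1)$. Thus $y\mapsto h(\sqrt y)$ is strictly convex on $[r^2,1]$. Its tangent at $\lambda^2$ is $y\mapsto\pi_\lambda(\sqrt y)$. It follows that there is $c>0$ such that, for all $\lambda\in[\lambda_0,1)$, we have $\pi_\lambda\le h$ on $[r,1]$ and $\pi_\lambda\le\pi_r-c$ on $[0,r]$. Hence, for some $\epsilon>0$,
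\[
h\ge\pi_\lambda\quad\text{on }[x_r-\epsilon,1]\qquad\text{for all }\lambda\in[\lambda_0,1).
\]

By Lemma \ref{lem:structure}, choose $W\in\F(\kappa,0)$ with $\lambda=\|W\|\ge\lambda_0$, $\lambda f\ge W\mathbf 1$, and $\lambda f\ge x_r-\epsilon$. Here $\lambda<1$, since the constant $1$ is not feasible. We show that $\iint h(W)\ge h(\lambda)$, which contradicts $\iint h(W)\le h(r)$.

By \eqref{eq:parabola} and \eqref{eq:HS}, we may assume that the interval $\{\psi_\lambda>1/b_\lambda\}$ is nonempty. It contains $1-\lambda$, so \eqref{eq:LZ} fails at $\lambda$, and in particular $p<1/2$. Let $x$ be its right endpoint. Then
\[
1-\lambda<x\le x_r-\epsilon,\qquad\psi_\lambda(x)=1/b_\lambda,\qquad h(x)=\pi_\lambda(x).
\]

We check that $x\le3/5$. If not, then $p<x<x_r$, so
\[
0\ge2h(x)-h(\lambda)=\log\frac{1-\lambda}{1-p}+\frac{2x^2}{\psi_\lambda(x)}\ge\log(1-\lambda)+\frac{0.72}{\psi_\lambda(0.6)}.
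\]
Equivalently, $F(\lambda):=0.72\,D(0.6\|\lambda)+(\lambda-0.6)^2\log(1-\lambda)\le0$. However, $F(0.6)=0$, and for $\lambda>0.6$,
\[
\frac{F'(\lambda)}{\lambda-0.6}=\frac{0.72}\lambda+1+\frac{0.32}{1-\lambda}+2\log(1-\lambda)\ge1.72+2-2\log6.25>0.
\]
This contradiction establishes \eqref{eq:range}. Lemma \ref{lem:key} now gives
\[
\iint h(W)-h(\lambda)=\iint D(W\|\lambda)-2\lambda b_\lambda\Bigl(\lambda-\iint W\Bigr)\ge0,
\]
which completes the proof of Theorem \ref{thm:phase}. \qed

\subsection{Proof of Theorems \ref{thm:large} and \ref{thm:wigner}}
Write $\ell:=\log(n/m)$, so that $\ell\to\infty$ and $\ell=o(m)$. Let $Y_S:=m^{-1}\sum_{i,j\in S}X_{ij}$.

\begin{lemma}\label{lem:flat}
One has $\max_{|S|=m}Y_S/\sqrt{m\ell}\to2\sigma$ in probability.
\end{lemma}

\begin{proof}
For $\theta=O(\sqrt{m\ell})$ we have $\theta/m\to0$, so $\log\E e^{\theta Y_S}=(\sigma^2+o(1))\theta^2$. Since $\binom nm=e^{(1+o(1))m\ell}$, Chernoff's bound and a union bound give the upper bound.

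Let $Z$ count the sets with $Y_S\ge y:=2\sigma\sqrt{m\ell}$. The moderate deviation principle for i.i.d.\ sums \cite[Theorem 3.7.1]{DZ} gives $\Prob[Y_S\ge y]=e^{-m\ell+o(m\ell)}$. If $|S\cap S'|=\rho m$, Chernoff's bound for $Y_S+Y_{S'}$ gives, uniformly in $\rho$,
\[
\Prob[Y_S\ge y,\ Y_{S'}\ge y]\le\exp\Bigl(-\frac{2m\ell}{1+\rho^2}+o(m\ell)\Bigr).
\]
The proportion of pairs with this overlap is at most $2^me^{-\rho m\ell}$. Since $2\rho^2/(1+\rho^2)\le\rho$, we obtain $\Prob[Z>0]\ge(\E Z)^2/\E Z^2\ge e^{-o(m\ell)}$.

The maximum of the $Y_S$ is a convex $\sqrt2$-Lipschitz function of the entries. If $\xi$ is bounded, Lemma \ref{lem:Tal} shows that its median is at least $y-o(\sqrt{m\ell})$ and that its fluctuations are of order one. In general, write $\xi$ as a centered truncation plus a centered remainder of arbitrarily small variance, and apply the upper bound to the negative of the remainder.
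\end{proof}

For a unit vector $v$ one has $\log\E e^{\theta\langle Xv,v\rangle}\le\sigma_*^2\theta^2$. Take a $1/4$-net of the unit sphere on each support. It follows that, for any sequence $j=j_n$ and a constant $C=C(\sigma_*)$, w.h.p.
\begin{equation}\label{eq:crude}
\max_{|S|\le j}\|X_S\|\le C\sqrt{j\log(en/j)}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:large}]
Let $X:=A-\E A$. By \eqref{eq:crude} and Weyl's inequality, w.h.p.\ the second eigenvalue of every $A_S$ is at most $O(\sqrt{m\ell})=o(m)$. The constant unit vector has Rayleigh quotient $p(m-1)+Y_S$ and residual at most $\|X_S\|$. Lemma \ref{lem:KT} gives $\lmax(A_S)=pm+Y_S+O(\ell)$, uniformly in $S$. Now apply Lemma \ref{lem:flat}.
\end{proof}

For Theorem \ref{thm:wigner}, note that the claimed limit is $2\sqrt\Gamma$, where
\[
\Gamma:=\max_{0\le u\le1}\bigl\{\sigma^2u^2+2\sigma_*^2u(1-u)\bigr\}=\frac{\sigma_*^4}{2\sigma_*^2-\sigma^2}.
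\]

\subsubsection{Theorem \ref{thm:wigner}: upper bound}
Fix $\epsilon\in(0,1)$ and choose an $\epsilon$-net of the unit sphere on each $m$-set. There are at most $\binom nm(3/\epsilon)^m=e^{(1+o(1))m\ell}$ net vectors in all. By \eqref{eq:crude}, restricting to them changes $\Lambda_m(X)$ by $O(\epsilon\sqrt{m\ell})$.

For a net vector $v$, let $H:=\{i:v_i^2>1/(\epsilon m)\}$ and $u:=\sum_{i\notin H}v_i^2$. Since $|H|\le\epsilon m$, \eqref{eq:crude} shows that pairs inside $H$ contribute $O(\sqrt{\epsilon m\ell})$ to $\langle Xv,v\rangle$. Let $R_v$ be the contribution of the other pairs. For $\theta=O(\sqrt{m\ell})$ and $i,j\notin H$, we have $|\theta v_iv_j|\le|\theta|/(\epsilon m)\to0$. Use the variance for these pairs and the variance proxy for pairs between $H$ and $H^c$. This gives
\[
\log\E e^{\theta R_v}\le\theta^2\bigl[(\sigma^2+o(1))u^2+2\sigma_*^2u(1-u)\bigr]\le(\Gamma+o(1))\theta^2.
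\]
A union bound yields $\max_vR_v\le(2\sqrt\Gamma+o(1))\sqrt{m\ell}$ w.h.p. Let $\epsilon\to0$.

\subsubsection{Theorem \ref{thm:wigner}: lower bound}
Let $\mathcal I$ be the Cram\'er rate function of $\xi$. Fix $0<\tau<\sigma_*$ and $t,\epsilon>0$ with $t+\epsilon<1$. For some $\theta$,
\[
\sup_x\{\theta x-\mathcal I(x)\}=\log\E e^{\theta\xi}>\tau^2\theta^2/2.
\]
Hence there is $x\ne0$ with $\mathcal I(x)<x^2/(2\tau^2)$. Let $H$ consist of the first $k:=\lfloor2\tau^2t\ell/x^2\rfloor=o(m)$ indices. Call $j\notin H$ good if
\[
\Bigl|\frac1k\sum_{i\in H}X_{ij}-x\Bigr|<\epsilon|x|.
\]
These events are independent, and by Cram\'er's theorem each has probability at least $e^{-(t+o(1))\ell}$. So w.h.p.\ there are at least $me^{(1-t-\epsilon)\ell}$ good indices.

The entries among good indices are independent of their selection. By Lemma \ref{lem:flat}, w.h.p.\ there is a set $S'$ of $m-k$ good indices whose constant unit vector $w$ satisfies
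\[
\langle Xw,w\rangle\ge\bigl(2\sigma\sqrt{1-t-\epsilon}-o(1)\bigr)\sqrt{m\ell}.
\]
Let $w'$ be the constant unit vector on $H$ with the sign of $x$. Then $\langle Xw',w'\rangle$ is bounded in probability, and
\[
\langle Xw,w'\rangle\ge(1-\epsilon-o(1))\,\tau\sqrt{2tm\ell}.
\]
Test $X_{H\cup S'}$ against $\sqrt u\,w+\sqrt{1-u}\,w'$, and let $\epsilon\to0$ and $\tau\to\sigma_*$. This bounds $\Lambda_m(X)/\sqrt{m\ell}$ from below, asymptotically, by
\[
2\sigma u\sqrt{1-t}+2\sigma_*\sqrt{2tu(1-u)}.
\]
The supremum over $t$ and $u$ is $2\sqrt\Gamma$. \qed

\subsection{Proof of Theorem \ref{thm:threshold}}
The function $\phi(\kappa,\cdot)$ is nondecreasing. If $q>q_c(\kappa)$, then $\phi(\kappa,q)>\phi(\kappa)$, and consistency follows from Theorem \ref{thm:lln}.

If $q<q_c(\kappa)$, choose $q'>q$ with $\phi(\kappa,q')=\phi(\kappa)$. By (F3),
\[
\Phi(\kappa,q,\alpha)\le\phi(\kappa)-(q'-q)p^2\alpha^2.
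\]
Order the $m$-sets uniformly at random, and let $S^*$ be the first that attains $\Lambda_m(A^1)$. Proposition \ref{prop:upper} and Theorem \ref{thm:lln} show that, for any fixed $\epsilon>0$, we have $|S^*\cap K|\le\epsilon m$ w.h.p.

For $T\subset K$, let $\mathcal E_T$ be the event that the first maximizer among the $m$-subsets of $T\cup K^c$ contains $T$. If $S^*\cap K=T$, then $\mathcal E_T$ occurs. Under $\G(n,p)$, exchangeability bounds its probability by $(m/(n-m))^{|T|}$. The only planted pairs on which $\mathcal E_T$ depends lie inside $T$. If $|T|\le\epsilon m$ and $\epsilon$ is small, their likelihood ratio is at most $p^{-|T|^2/2}\le n^{|T|/2}$. Therefore
\[
\Prob[1\le|S^*\cap K|\le\epsilon m]\le\sum_{j\ge1}\Bigl(\frac{m^2\sqrt n}{n-m}\Bigr)^j=o(1).
\]
Thus $S^*$ avoids $K$ w.h.p., and then $\Lambda_m(A^1)\le\Lambda_m(A^0)$. The reverse inequality always holds. \qed

\subsection{Proof of Theorem \ref{thm:opt}}
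(a) Put $\kappa:=h(q)/(1+\epsilon)$. Theorem \ref{thm:phase} and (F3) give $\phi(\kappa)<\phi(h(q))=q$. By Proposition \ref{prop:upper}, $\Lambda_m(A^0)\le(\phi(\kappa)+o(1))m$ w.h.p. The average degree inside $K$ shows that $\Lambda_m(A^1)\ge(q-o(1))m$ w.h.p.

For (b) and (c), put $\kappa:=h(q)/c$. By Theorem \ref{thm:threshold} and (F4), it suffices to find $q'\in(q,1)$ such that
\begin{equation}\label{eq:goal}
\Phi(\kappa,q',\alpha)\le\phi(\kappa)\qquad\text{whenever }\kappa/h(q')<\alpha\le1.
\end{equation}

(b) Bounding the part outside $I_\alpha\times I_\alpha$ in Hilbert--Schmidt norm gives $\Phi(\kappa,q',\alpha)\le q'+\sqrt{2(1-\alpha)}$. For $c<1+\epsilon$ and $\alpha$ as in \eqref{eq:goal}, this bound tends uniformly to $q$ as $q'\downarrow q$ and $\epsilon\downarrow0$. Meanwhile $\phi(\kappa)\ge\phi(h(q))/(1+\epsilon)$ by (F2), and $\phi(h(q))>q$ by Theorem \ref{thm:phase}. This proves \eqref{eq:goal}.

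(c) Take $p=e^{-1/q^2}$ and $q'=2q$, and let $q\to0$. Put $t:=\kappa/(2\log(1/p))$. Then $t\sim q/(2c)$ and $\kappa/h(q')\to1/(2c)$. The graphon equal to $1$ between $[0,t]$ and its complement, and to $p$ elsewhere, lies in $\F(\kappa,0)$. Hence $\phi(\kappa)\ge\sqrt{t(1-t)}$.

Since $h(w)\ge w\log(1/p)-1$, every $W\in\F(\kappa,\alpha)$ satisfies
\[
\iint_{T\times T}W^2\le\iint_{T\times T}W\le2t|T\setminus I_\alpha|+q^2.
\]
Given a nonnegative unit function $f$, let $H:=\{f>t^{-1/8}\}$, so that $|H|\le t^{1/4}$. We split $\langle f,Wf\rangle$ into three parts. The part on $H\times H$ is at most $(2t^{5/4}+q^2)^{1/2}=o(\sqrt t)$. The part on $H^c\times H^c$ is at most $t^{-1/4}(2t+q^2)=o(\sqrt t)$. The cross terms total at most
\[
\Bigl(\iint_{H\times H^c}W^2\Bigr)^{1/2}\le\bigl(t(1-\alpha)+q^2\bigr)^{1/2}.
\]
Thus $\Phi(\kappa,q',\alpha)\le\sqrt{t(1-\alpha)}+o(\sqrt t)$, uniformly in $\alpha$. For small $q$ this is less than $\phi(\kappa)$ for all $\alpha\ge1/(3c)$, which proves \eqref{eq:goal}. \qed

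\end{document}
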